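\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\In}{In}

\title{\bf An Elementary Proof of the Synthesis Theorem for\\
Dissipative Systems Using Input-State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Nguyen and van Waarde, which
uses linear matrix inequalities to characterise when noisy data are
informative for closed-loop dissipativity. We retain their assumptions that
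the supply rate has a prescribed inertia, that the set of consistent systems
has nonempty interior and that a data matrix has a positive eigenvalue. The
main step is an explicit rank-one correction of the true system and the true
noise. It reduces the problem to two scalar quadratic forms, for known and
unknown output matrices at once, so that the matrix S-lemma and the theory of
quadratic matrix inequalities are not needed. Every auxiliary result,
including the scalar S-lemma, is proved from basic linear algebra. The proof
also removes a rank condition on the data and allows a semidefinite weight in
the noise bound. Finally, an example shows that the words ``exactly one'' in
the original statement must be read as ``at least one''.
\end{abstract}

\section{Introduction}
Finitely many noisy measurements are usually explained by many systems, and a
controller computed from them is only guaranteed to work if it works for each
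of these systems. Data that admit such a controller are called
\emph{informative} \cite{informativity}. A versatile control objective is
\emph{dissipativity} in the sense of Willems \cite{Willems}, since it covers
both passivity and bounds on the $\ell_2$-gain.

Tests for dissipativity from noisy data were developed in
\cite{Koch,analysis}. Nguyen and van Waarde \cite[Theorem~1]{NvW} solved the
corresponding state feedback problem. For noise bounded by a quadratic matrix
inequality (QMI), they characterised informativity for closed-loop
dissipativity by means of a linear matrix inequality (LMI). Dynamic output
feedback for strict dissipativity has since been studied in
\cite{Kristovic1,Kristovic2}.

The proof in \cite{NvW}, which is the only one we know of, imports four
results. These are the matrix S-lemma \cite{matrixS,QMI}, a projection theorem
for solution sets of QMIs \cite[Theorem~3.4]{QMI}, a dualisation lemma
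\cite{analysis} and a quantitative law of inertia \cite{Dancis}. The projection
theorem is applied three times. It rests on a parametrisation of all solutions
of a QMI by pseudo-inverses, matrix square roots and contractions
\cite[Theorem~3.3]{QMI}. The cases of known and unknown output matrices are
proved separately, and the former needs a rank condition on the data. Other
tools for implications between QMIs include Petersen's lemma \cite{Bisoffi},
the non-strict projection lemma \cite{Meijer} and the matrix S-procedure of
\cite{Kaminaga}.

In this paper we never describe the set of consistent systems by a QMI. We only
construct, for a given vector, one consistent system whose transpose has that
vector in its graph. The idea that such an interpolation property reduces a
matrix implication to the scalar S-lemma is taken from \cite{matrixS,QMI}, and
the closest earlier statement is \cite[Theorem~3.4]{QMI} for a single column.
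Rank-one changes of a consistent system that leave the noise fixed were used in
\cite{analysis}. What we add is a formula that corrects the system and the
noise together, and that can be verified directly from the data equation.

Our contributions are the following.
\begin{enumerate}
\item We prove both parts of \cite[Theorem~1]{NvW} by one self-contained
argument. The rank-one correction (Lemma~\ref{lem:rankone}) and the scalar
S-lemma replace the matrix S-lemma, all three uses of the projection theorem
and the parametrisation behind it. One dimension count replaces the other two
imported results.
\item We keep the inertia, interior and positive eigenvalue assumptions of
\cite{NvW}, but drop the rank condition and relax the condition $\Phi_{22}<0$
on the noise model to $\Phi_{22}\leq0$.
\item We correct a slip in the statement. For known output matrices,
\cite{NvW} says that the data are informative if and only if ``exactly one'' of
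two conditions holds. The two can hold together, so we prove the theorem with
``at least one'', which is also what the argument in \cite{NvW} establishes.
\end{enumerate}

Section~\ref{sec:prelim} proves two classical facts about quadratic forms, and
Section~\ref{sec:problem} describes the setting. Section~\ref{sec:lemmas}
contains two lemmas, from which the theorem follows in Section~\ref{sec:main}.
Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusions}
concludes.

\subsection{Notation}
All matrices are real, and $\mathbb{S}^k$ is the set of symmetric $k\times k$
matrices. We write $(a,b)$ for the column vector obtained by stacking $a$ on
$b$. For $\Psi\in\mathbb{S}^k$ we put
\[
\Psi[z]\coloneqq z^\top\Psi z,\qquad \Psi[a,b]\coloneqq\Psi[(a,b)],
\]
and likewise for more blocks. A subspace $\mathcal{L}$ is
\emph{$\Psi$-nonnegative} if $\Psi[z]\geq0$ for all $z\in\mathcal{L}$. Its
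Euclidean orthogonal complement is $\mathcal{L}^\perp$. The triple $\In(\Psi)$
lists the numbers of negative, zero and positive eigenvalues of $\Psi$. Matrix
inequalities refer to (semi)definiteness, and $*$ marks a block determined by
symmetry.

\section{Preliminaries}\label{sec:prelim}
Neither result in this section is new. We prove them so that the paper depends
on no outside theorem.

\subsection{The Scalar S-lemma}
The first is due to Yakubovich; see the survey \cite{PolikTerlaky}. The rotation
of two vectors in the proof is a familiar device, used for instance in
\cite{SturmZhang}.

\begin{proposition}\label{prop:S}
Let $f$ and $g$ be quadratic forms on $\mathbb{R}^k$. Suppose that $g$ takes a
positive value and that $f(x)\geq0$ whenever $g(x)>0$. Then $f\geq\alpha g$ for
some $\alpha\geq0$.
\end{proposition}

\begin{proof}
Put $\alpha\coloneqq\inf\{f(x)\mid g(x)=1\}\in[0,\infty)$. By scaling, it
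remains to prove $f(y)\geq\alpha g(y)$ when $g(y)$ is $0$ or $-1$. Take any $x$
with $g(x)=1$ and write $g(y+\tau x)=\tau^2+b\tau+g(y)$.

If $g(y)=0$, this polynomial is positive at points arbitrarily close to
$\tau=0$, so $f(y)\geq0$ by continuity. If $g(y)=-1$, it has a real root
$\tau$. Every quadratic form $q$ satisfies
\[
q(y+\tau x)+q(x-\tau y)=(1+\tau^2)\bigl(q(x)+q(y)\bigr).
\]
Taking $q=g$ shows that $g$ vanishes at $x-\tau y$ as well as at $y+\tau x$.
Taking $q=f$ and using the previous case gives $f(x)+f(y)\geq0$. The infimum
over $x$ yields $f(y)\geq-\alpha$.
\end{proof}

\subsection{Nonnegative Subspaces}
The second is standard in the theory of indefinite inner products
\cite{Bognar}. In control, part (b) is known as the dualisation lemma
\cite{SchererWeiland}.

\begin{proposition}\label{prop:dim}
Let $\In(\Psi)=(\nu,0,\pi)$.
\begin{enumerate}
\item[(a)] A $\Psi$-nonnegative subspace has dimension at most $\pi$.
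\item[(b)] A subspace $\mathcal{L}$ of dimension $\pi$ is $\Psi$-nonnegative if
and only if $\mathcal{L}^\perp$ is $(-\Psi^{-1})$-nonnegative.
\end{enumerate}
\end{proposition}

\begin{proof}
A $\Psi$-nonnegative subspace meets the $\nu$-dimensional sum of the negative
eigenspaces only in $0$. This gives (a). For (b), let $\mathcal{L}$ be
$\Psi$-nonnegative and suppose that $\Psi^{-1}[z]>0$ for some
$z\in\mathcal{L}^\perp$. The vector $v\coloneqq\Psi^{-1}z$ is not in
$\mathcal{L}$, because $z^\top v>0$. Yet
$\Psi[\ell+\tau v]=\Psi[\ell]+\tau^2z^\top v\geq0$ for all
$\ell\in\mathcal{L}$ and $\tau\in\mathbb{R}$, contradicting (a). The converse
is the same implication applied to $-\Psi^{-1}$ and $\mathcal{L}^\perp$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
The data are generated by the system
\begin{align*}
x(t+1)&=A_sx(t)+B_su(t)+Ew(t),\\
y(t)&=C_sx(t)+D_su(t)+Fw(t),
\end{align*}
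where $x$, $u$, $y$ and $w$ have positive dimensions $n$, $m$, $p$ and $d$. We
know $E$ and $F$, but not $A_s$, $B_s$ or the noise $w$. We seek a feedback
$u=Kx$ under which the system is dissipative for the supply rate $S[w,y]$,
where $S\in\mathbb{S}^{d+p}$ is given.

\begin{assumption}\label{as:S}
$\In(S)=(p,0,d)$.
\end{assumption}

Let the columns of $X_-$, $U_-$, $Y_-$ and $W_s$ be the samples of $x$, $u$,
$y$ and $w$ at times $0,\dots,T-1$, and let those of $X_+$ be
$x(1),\dots,x(T)$. The noise model is a matrix $\Phi\in\mathbb{S}^{d+T}$, with
lower right block $\Phi_{22}\in\mathbb{S}^T$. We call
$W\in\mathbb{R}^{d\times T}$ \emph{admissible} if
\[
\Phi[v,W^\top v]\geq0\quad\text{for all }v\in\mathbb{R}^d.
\]
This is the QMI noise bound of \cite{NvW}, written as a quadratic form.

\begin{assumption}\label{as:noise}
The true noise matrix $W_s$ is admissible, and $\Phi_{22}\leq0$.
\end{assumption}

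The matrices $C_s$ and $D_s$ may be unknown or known, and $Y_-$ is used only if
they are unknown. The following notation lets us treat both cases together:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|ccccc}
 & \Theta & V & \Gamma & J & C_0,\ D_0\\ \hline
\text{unknown case}
 & \begin{bmatrix}A&B\\C&D\end{bmatrix}
 & \begin{bmatrix}X_+\\Y_-\end{bmatrix}
 & \begin{bmatrix}E\\F\end{bmatrix}
 & I_{n+p} & 0,\ 0\\
\text{known case}
 & \begin{bmatrix}A&B\end{bmatrix}
 & X_+ & E
 & \begin{bmatrix}I_n&0_{n\times p}\end{bmatrix} & C_s,\ D_s
\end{array}
\]
The set of systems consistent with the data is
\[
\Sigma\coloneqq\{\Theta\mid V=\Theta Z+\Gamma W\text{ for some admissible }W\},
\qquad Z\coloneqq\begin{bmatrix}X_-\\U_-\end{bmatrix}.
\]
In \cite{NvW} it is called $\Sigma_u$ in the unknown case and $\Sigma_k$ in the
known case. The true system $\Theta_s$ satisfies $V=\Theta_sZ+\Gamma W_s$. For
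$\Theta\in\Sigma$ and $K\in\mathbb{R}^{m\times n}$ we write
$\mathcal{A}\coloneqq A+BK$ and $\mathcal{C}\coloneqq C+DK$, where $C=C_s$ and
$D=D_s$ in the known case.

\begin{definition}[{\cite[Definitions 2 and 3]{NvW}}]
The data are \emph{informative for closed-loop dissipativity} if there are $K$
and $P\geq0$ such that every $\Theta\in\Sigma$ satisfies
\begin{equation}\label{eq:diss}
P[x]-P[\mathcal{A}x+Ew]+S[w,\mathcal{C}x+Fw]\geq0
\quad\text{for all }x\in\mathbb{R}^n,\ w\in\mathbb{R}^d.
\end{equation}
\end{definition}

\begin{assumption}\label{as:int}
The interior of $\Sigma$ is nonempty.
\end{assumption}

Assumptions \ref{as:S} and \ref{as:int} are those of \cite{NvW}.
Assumption~\ref{as:noise} is weaker than its counterpart there, which requires
$\Phi_{22}<0$.

\section{Preliminary Results}\label{sec:lemmas}
The data enter the proof through the matrix
\[
N\coloneqq\begin{bmatrix}\Gamma&V\\0&-Z\end{bmatrix}\Phi
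\begin{bmatrix}\Gamma&V\\0&-Z\end{bmatrix}^\top,
\qquad\text{for which}\qquad
N[\eta,\mu]=\Phi[\Gamma^\top\eta,\,V^\top\eta-Z^\top\mu].
\]
The next lemma is the main step. Its idea is that the graph of $W_s^\top$ is a
$\Phi$-nonnegative subspace. To make it pass through a vector $z$ with
$\Phi[z]>0$, we keep the part that is $\Phi$-orthogonal to $z$ and replace the
one remaining direction by $z$.

\begin{lemma}\label{lem:rankone}
Let Assumption~\ref{as:noise} hold.
\begin{enumerate}
\item[(a)] If $\Theta\in\Sigma$, then $N[\eta,\Theta^\top\eta]\geq0$ for all
$\eta$.
\item[(b)] If $N[\eta,\mu]>0$, then $\mu=\Theta^\top\eta$ for some
$\Theta\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a\coloneqq\Gamma^\top\eta$. If $V=\Theta Z+\Gamma W$ with $W$ admissible,
then $N[\eta,\Theta^\top\eta]=\Phi[a,W^\top a]\geq0$. This is (a).

For (b), define
\[
\delta\coloneqq\mu-\Theta_s^\top\eta,\qquad
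z_s\coloneqq(a,W_s^\top a),\qquad
z\coloneqq(a,V^\top\eta-Z^\top\mu)=z_s-(0,Z^\top\delta).
\]
We have $\Phi[z]>0$ by hypothesis, while $\Phi[z_s]\geq0$ and
$\Phi[z-z_s]=\Phi_{22}[Z^\top\delta]\leq0$ by Assumption~\ref{as:noise}. Hence
$2z_s^\top\Phi z=\Phi[z]+\Phi[z_s]-\Phi[z-z_s]>0$, and we may set
\begin{equation}\label{eq:update}
h\coloneqq\frac{\begin{bmatrix}I&W_s\end{bmatrix}\Phi z}{z_s^\top\Phi z},\qquad
\Theta\coloneqq\Theta_s+\Gamma h\delta^\top,\qquad
W\coloneqq W_s-h\delta^\top Z.
\end{equation}
The two corrections cancel in the data equation, so $\Theta Z+\Gamma W=V$.
Moreover $h^\top a=1$, so $\Theta^\top\eta=\mu$.

To see that $W$ is admissible, write any $v\in\mathbb{R}^d$ as $v=v_0+\tau a$
with $\tau\coloneqq h^\top v$, and put $z_0\coloneqq(v_0,W_s^\top v_0)$. Then
$h^\top v_0=0$, which means that $z_0^\top\Phi z=0$. Also
$(v,W^\top v)=z_0+\tau z_s-\tau(0,Z^\top\delta)=z_0+\tau z$. Since $W_s$ is
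admissible,
\[
\Phi[v,W^\top v]=\Phi[z_0]+\tau^2\Phi[z]\geq0.\qedhere
\]
\end{proof}

The second lemma deals with singular $P$. It follows the reasoning of
\cite{analysis,NvW}, with Proposition~\ref{prop:dim}(a) in place of the inertia
theorem of \cite{Dancis}.

\begin{lemma}\label{lem:singular}
Let Assumptions \ref{as:S} and \ref{as:int} hold, and let $K$ and a singular
$P\geq0$ satisfy \eqref{eq:diss} for all $\Theta\in\Sigma$. Then we are in the
known case, $P=0$ and $C_s+D_sK=0$.
\end{lemma}

\begin{proof}
Let $\xi\in\ker P$ be nonzero and let $\Theta\in\Sigma$. With $x=\tau\xi$,
inequality \eqref{eq:diss} gives
\[
S[w,\tau\mathcal{C}\xi+Fw]\geq P[\tau\mathcal{A}\xi+Ew]\geq0
\quad\text{for all }\tau,\,w.
\]
If $\mathcal{C}\xi\neq0$, the vectors $(w,\tau\mathcal{C}\xi+Fw)$ form an
$S$-nonnegative subspace of dimension $d+1$, which
Proposition~\ref{prop:dim}(a) forbids. So $\mathcal{C}\xi=0$, and taking
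$\tau=1$ and $w=0$ gives $P[\mathcal{A}\xi]=0$.

The linear map
$\Theta\mapsto\Theta\left[\begin{smallmatrix}\xi\\K\xi\end{smallmatrix}\right]$
is onto, so the image of $\Sigma$ has nonempty interior. In the unknown case
this image consists of the vectors $(\mathcal{A}\xi,\mathcal{C}\xi)$, which
contradicts $\mathcal{C}\xi=0$. In the known case it consists of the vectors
$\mathcal{A}\xi$. Then the form $P[\,\cdot\,]$ vanishes on a nonempty open set,
so $P=0$. Every $\xi$ now lies in $\ker P$, and therefore $\mathcal{C}=0$.
\end{proof}

\section{Main Result}\label{sec:main}
For $Q\in\mathbb{S}^n$ and $L\in\mathbb{R}^{m\times n}$, let
\[
\hat M\coloneqq
\begin{bmatrix}
\hat R+\hat H &
\begin{bmatrix}0&0\\-C_0Q&-C_0L^\top\end{bmatrix} &
\begin{bmatrix}0\\D_0L\end{bmatrix}\\[10pt]
{*} & 0 & \begin{bmatrix}Q\\L\end{bmatrix}\\[10pt]
{*} & {*} & Q
\end{bmatrix},
\qquad
\hat N\coloneqq
\begin{bmatrix}J^\top\Gamma&J^\top V\\0&-Z\\0&0\end{bmatrix}
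\Phi
\begin{bmatrix}J^\top\Gamma&J^\top V\\0&-Z\\0&0\end{bmatrix}^\top,
\]
where the block rows have sizes $n+p$, $n+m$ and $n$, and
\begin{gather*}
\hat R\coloneqq\begin{bmatrix}Q&0\\0&0\end{bmatrix}
+\begin{bmatrix}0&I_p\\E^\top&F^\top\end{bmatrix}^\top\hat S
\begin{bmatrix}0&I_p\\E^\top&F^\top\end{bmatrix},\qquad
\hat S\coloneqq\begin{bmatrix}0&-I_p\\I_d&0\end{bmatrix}S^{-1}
\begin{bmatrix}0&-I_d\\I_p&0\end{bmatrix},\\
\hat H\coloneqq\begin{bmatrix}0&0\\
0&-C_0QC_0^\top-C_0L^\top D_0^\top-D_0LC_0^\top\end{bmatrix}.
\end{gather*}
These are the matrices $\hat M_u,\hat N_u$ of \cite{NvW} in the unknown case,
and $\hat M_k,\hat N_k$ in the known case.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:S}--\ref{as:int} hold and let $\hat N$ have a positive
eigenvalue. Consider the inequalities
\begin{equation}\label{eq:LMI}
Q>0,\qquad\alpha\geq0,\qquad\hat M-\alpha\hat N\geq0
\end{equation}
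in the unknowns $Q$, $L$ and $\alpha$.
\begin{enumerate}
\item[(a)] In the unknown case, the data are informative for closed-loop
dissipativity if and only if \eqref{eq:LMI} is feasible.
\item[(b)] In the known case, they are informative for closed-loop
dissipativity if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] \eqref{eq:LMI} is feasible;
\item[(ii)] $\im C_s\subseteq\im D_s$ and
$\begin{bmatrix}I\\F\end{bmatrix}^\top S\begin{bmatrix}I\\F\end{bmatrix}\geq0$.
\end{enumerate}
\end{enumerate}
For any solution of \eqref{eq:LMI}, the gain $K=LQ^{-1}$ and $P=Q^{-1}$ satisfy
\eqref{eq:diss} for all $\Theta\in\Sigma$. Under (b)(ii), so do $P=0$ and any
$K$ with $C_s+D_sK=0$.
\end{theorem}

\begin{proof}
Fix $K$ and $P>0$, and put $Q\coloneqq P^{-1}$ and $L\coloneqq KQ$. Every pair
$(Q,L)$ with $Q>0$ arises in this way. In Steps 1--3 we show that
\eqref{eq:diss} holds for all $\Theta\in\Sigma$ if and only if \eqref{eq:LMI}
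holds for some $\alpha$. For
$\lambda=(\lambda_1,\lambda_2)\in\mathbb{R}^{n+p}$ and $\mu\in\mathbb{R}^{n+m}$,
put
\[
c\coloneqq C_0^\top\lambda_2,\qquad
r\coloneqq\begin{bmatrix}I&K^\top\end{bmatrix}\mu+K^\top D_0^\top\lambda_2,
\]
and define the quadratic forms
\[
f(\lambda,\mu)\coloneqq\hat R[\lambda]-Q[c+r],\qquad
g(\lambda,\mu)\coloneqq N[J\lambda,\mu].
\]

\emph{Step 1: the LMI.} For $\xi\in\mathbb{R}^n$, multiplying out with $L=KQ$
gives $\hat N[\lambda,\mu,\xi]=g(\lambda,\mu)$ and
\[
\hat M[\lambda,\mu,\xi]
=\hat R[\lambda]-Q[c]-2c^\top Qr+2r^\top Q\xi+Q[\xi]
=f(\lambda,\mu)+Q[\xi+r].
\]
Thus $g$ takes a positive value and, by minimising over $\xi$, we have
$\hat M-\alpha\hat N\geq0$ if and only if $f\geq\alpha g$.

\emph{Step 2: the dissipation inequality.} The matrix
$\Psi\coloneqq\diag(P,-P,S)$ has inertia $(n+p,0,n+d)$. Inequality
\eqref{eq:diss} says that the $(n+d)$-dimensional subspace of vectors
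$(x,\mathcal{A}x+Ew,w,\mathcal{C}x+Fw)$ is $\Psi$-nonnegative. Its orthogonal
complement consists of the vectors
\[
(-\mathcal{A}^\top\lambda_1-\mathcal{C}^\top\lambda_2,\ \lambda_1,\
-E^\top\lambda_1-F^\top\lambda_2,\ \lambda_2).
\]
By the definitions of $\hat R$ and $\hat S$, we have
$\hat R[\lambda]=Q[\lambda_1]-S^{-1}[-E^\top\lambda_1-F^\top\lambda_2,\lambda_2]$.
So the form of $-\Psi^{-1}=\diag(-Q,Q,-S^{-1})$ takes the value
$\hat R[\lambda]-Q[\mathcal{A}^\top\lambda_1+\mathcal{C}^\top\lambda_2]$ at such
a vector. In both the known and the unknown case, $\mu=\Theta^\top J\lambda$
gives $c+r=\mathcal{A}^\top\lambda_1+\mathcal{C}^\top\lambda_2$. By
Proposition~\ref{prop:dim}(b), inequality \eqref{eq:diss} is therefore
equivalent to
\begin{equation}\label{eq:dual}
f(\lambda,\Theta^\top J\lambda)\geq0\quad\text{for all }\lambda.
\end{equation}

\emph{Step 3: the equivalence.} If $f\geq\alpha g$ with $\alpha\geq0$, then
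\eqref{eq:dual} holds for all $\Theta\in\Sigma$ by Lemma~\ref{lem:rankone}(a).
Conversely, let \eqref{eq:dual} hold for all $\Theta\in\Sigma$. Whenever
$g(\lambda,\mu)>0$, Lemma~\ref{lem:rankone}(b) gives $\Theta\in\Sigma$ with
$\mu=\Theta^\top J\lambda$, so $f(\lambda,\mu)\geq0$.
Proposition~\ref{prop:S} now yields $\alpha\geq0$ with $f\geq\alpha g$.

\emph{Step 4: singular $P$.} Suppose that the data are informative with a
singular $P$. By Lemma~\ref{lem:singular} we are in the known case, $P=0$ and
$C_s+D_sK=0$. Then $\im C_s\subseteq\im D_s$ and \eqref{eq:diss} reads
$S[w,Fw]\geq0$, so (ii) holds. Conversely, under (ii) the equation
$C_s+D_sK=0$ is solvable, and each solution satisfies \eqref{eq:diss} with
$P=0$.
\end{proof}

In \cite{NvW}, full row rank of $Z$ is assumed in order to describe the matrices
$\Theta^\top J$, $\Theta\in\Sigma$, as the solution set of a QMI in the known
case. Step~3 only uses the vectors $\Theta^\top J\lambda$, one at a time, which
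is why the assumption disappears.

\section{Example}\label{sec:example}
We first show that (i) and (ii) can hold together. Consider the known case with
$n=m=p=d=1$, $E=1$, $A_s=B_s=C_s=D_s=F=0$ and $S=\diag(2,-1)$. Take $T=2$,
$W_s=0$ and
\[
X_-=\begin{bmatrix}1&0\end{bmatrix},\quad
U_-=\begin{bmatrix}0&1\end{bmatrix},\quad
X_+=\begin{bmatrix}0&0\end{bmatrix},\quad
\Phi=\diag(\tfrac14,-1,-1).
\]
Then $Z=I_2$, the set $\Sigma$ is the disc $A^2+B^2\leq\frac14$, and
$g=\frac14\lambda_1^2-\mu_1^2-\mu_2^2$ takes positive values. So the hypotheses
that \cite{NvW} places on the known case are met. Condition (ii) clearly holds,
and the data are informative. For $Q=1$ and $L=0$ we find
$f=\frac12\lambda_1^2+\lambda_2^2-\mu_1^2$, and
\[
f-2g=\lambda_2^2+\mu_1^2+2\mu_2^2\geq0.
\]
By Step~1, condition (i) holds too. Hence ``at least one'' cannot be replaced by
``exactly one''. What is exclusive is the alternative for a fixed $P$, which by
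Lemma~\ref{lem:singular} is either positive definite or zero.

Next, change the example to $C_s=\frac12$, $U_-=0$ and
$\Phi=\diag(\frac14,-1,0)$. Now $Z$ has rank one and $\Phi_{22}$ is singular, so
\cite[Theorem~1]{NvW} does not apply. Theorem~\ref{thm:main} does, since
$\Sigma$ is the strip $|A|\leq\frac12$ and $g=\frac14\lambda_1^2-\mu_1^2$.
Condition (ii) fails, but $Q=1$ and $L=0$ give
\[
f-2g=\bigl(\mu_1-\tfrac12\lambda_2\bigr)^2+\tfrac12\lambda_2^2\geq0.
\]
These data are therefore informative, with $K=0$ and $P=1$.

\section{Conclusions and Discussion}\label{sec:conclusions}
We have derived the synthesis theorem of Nguyen and van Waarde from the rank-one
correction \eqref{eq:update}, the scalar S-lemma and a dimension count. The LMIs
and the controllers are those of \cite{NvW}. Under their inertia, interior and
positive eigenvalue assumptions, the characterisation holds for data of any rank
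and for $\Phi_{22}\leq0$.

The proof also shows where two of these assumptions are used. The interior
assumption serves only to handle singular $P$, and the positive eigenvalue only
to apply Proposition~\ref{prop:S}. Lemma~\ref{lem:rankone} needs neither, and
it applies to any data equation $V=\Theta Z+\Gamma W$ whose noise satisfies
Assumption~\ref{as:noise}. It may therefore also shorten proofs for other
control objectives and for input-output data.

\end{document}
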